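# A Short Proof of Exact Relaxation for Optimal Power Flow in Direct Current Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider the optimal power flow (OPF) problem on a connected direct current (DC) network with a swing bus, positive voltage lower bounds, and no line constraints. Gan and Low showed that its second-order cone programming (SOCP) relaxation is exact in two cases: 1) there are no voltage upper bounds, and the swing bus cost is strictly increasing; 2) the upper bounds are uniform and at least the swing bus voltage, the other buses have injection intervals with negative lower ends, and all costs are strictly increasing. We prove both results at once. One explicit map sends optimal solutions to optimal solutions, and exactness follows by induction from the swing bus. The proof needs no small perturbation, limit, or duality, and it allows the lower ends in 2) to be zero. With one line changed, it also covers nonuniform upper bounds, under a condition on the injection lower bound at each bus.

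**Index Terms**—Convex relaxation, DC networks, exactness, monotone map, optimal power flow.

## I. INTRODUCTION

Power injections in a direct current (DC) network are quadratic in the bus voltages, so the optimal power flow (OPF) problem is nonconvex. Its second-order cone programming (SOCP) relaxation weakens one equality per line to an inequality. The relaxation is called *exact* if these inequalities are tight at every optimal solution, in which case solving it solves OPF.

Early guarantees of exactness for DC networks assume that injections have no lower bounds [1], [2]. This excludes fixed loads. Gan and Low [3] removed the assumption in two settings, one without voltage upper bounds and one with uniform upper bounds. These two theorems are the main result of [3] and the subject of this paper.

The proofs in [3] treat the two settings separately and rest on six lemmas. Five of the lemmas each construct a small perturbation on one line and check its feasibility. Which perturbation is used depends on whether the line meets the swing bus and on which bounds bind at its ends. The later proof for stand-alone networks [4] follows the same plan with four lemmas. We know of no simpler proof in the literature.

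*Summary of Contributions:* Our aim is to replace these arguments by a single short one. All results concern connected networks with positive voltage lower bounds and no line constraints.

*First, we prove both exactness theorems of [3], at full strength, from one map.* The map acts on all lines simultaneously and is given in closed form. The whole proof is Appendix A, and it uses no outside result.

*Second, we recover the remaining exactness and uniqueness statements of [3].* An exact and convex relaxation has at most one optimal solution. The relaxation of the modified OPF problem is exact when the swing bus cost is strictly increasing.

*Third, we extend the argument to nonuniform voltage upper bounds.* At each bus with a finite upper bound, we require a strictly increasing cost and an injection interval whose lower end is below an explicit threshold. The exactness theorem of [4] follows as a corollary.

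Sections II and III set up OPF and its relaxation. Section IV states the main theorems, Section V treats the modified problem, and Section VI gives the extensions. Proofs are collected in the Appendix.

## II. OPTIMAL POWER FLOW PROBLEM

We use the model and notation of [3].

### A. Power Flow Model

The buses are $\mathcal N=\{0,\dots,n\}$ with $n\ge1$. Bus $0$ is the swing bus, and $\mathcal N^+=\mathcal N\setminus\{0\}$. We write $i\sim j$ if a line joins $i$ and $j$, and $y_{ij}=y_{ji}$ for its conductance. The voltages $V_i$ and injections $p_i$ are real and satisfy

$$p_i=V_i\sum_{j:j\sim i}(V_i-V_j)\,y_{ij},\qquad i\in\mathcal N. \tag{1}$$

Inequalities between vectors are componentwise.

### B. Optimal Power Flow Problem

Given costs $f_i:\mathbb R\to\mathbb R$, sets $\mathcal P_i\subseteq\mathbb R$, and voltage limits, the problem is

$$\begin{aligned}\textbf{OPF}:\ \min_{p,V}\ &\sum_{i\in\mathcal N}f_i(p_i)\\ \text{s.t. }&(1),\quad V_0=V_0^{\rm ref};\\ &p_i\in\mathcal P_i,\quad \underline V_i\le V_i\le\overline V_i,\qquad i\in\mathcal N^+.\end{aligned}$$

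The injection $p_0$ is free. An upper bound $\overline V_i>0$ may be infinite, and so may the endpoints of intervals in $\mathbb R$. No convexity or continuity is assumed unless stated. There are three standing assumptions.

- A1) Any two buses are joined by a path.
- A2) Every line has $y_{ij}>0$.
- A3) $V_0^{\rm ref}>0$, and $\underline V_i>0$ for $i\in\mathcal N^+$.

## III. SOCP RELAXATION

Let $v_i$ stand for $V_i^2$ and $W_{ij}$ for $V_iV_j$. The relaxation is

$$\textbf{SOCP}:\ \min_{p,v,W}\ \sum_{i\in\mathcal N}f_i(p_i)$$

subject to

$$p_i=\sum_{j:j\sim i}(v_i-W_{ij})\,y_{ij},\qquad i\in\mathcal N; \tag{2a}$$

$$p_i\in\mathcal P_i,\qquad i\in\mathcal N^+; \tag{2b}$$

$$v_0=[V_0^{\rm ref}]^2; \tag{2c}$$

$$\underline V_i^2\le v_i\le\overline V_i^2,\qquad i\in\mathcal N^+; \tag{2d}$$

$$0\le W_{ij}=W_{ji}\le\sqrt{v_iv_j},\qquad i\sim j. \tag{2e}$$

In [3], the last inequality is written as positive semidefiniteness of $\begin{bmatrix}v_i&W_{ij}\\W_{ji}&v_j\end{bmatrix}$. The two forms agree because $v>0$ and $W\ge0$. This matrix has rank one exactly when

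$$W_{ij}=\sqrt{v_iv_j}. \tag{3}$$

**Definition 1:** A line is *tight* if it satisfies (3). SOCP is *exact* if all lines are tight at every optimal solution.

Each feasible point of OPF gives a feasible point of SOCP with the same cost. Conversely, if all lines are tight, then $V_i=\sqrt{v_i}$ satisfies (1). An optimal solution of an exact SOCP therefore yields a global optimum of OPF.

*Related Work:* Our proof draws on three earlier sources.

- a) Raising $W_{ij}$ to $\sqrt{v_iv_j}$ is the classical step behind exactness without injection lower bounds [2], [5]. There the voltages stay fixed and the injections fall.
- b) Gan and Low [3] compensate a rise in $W_{ij}$ by raising a voltage or lowering an injection, and they propagate slack toward the swing bus. They also observe that a bus at the uniform upper bound cannot have a negative injection [3, Lemma 6]. We keep all three ideas.
- c) Without its truncation, our voltage update is the monotone power flow iteration of Dvijotham, Mallada, and Simpson-Porco [6], in the DC form given by Taheri and Kekatos [7]. Those papers fix the injections and pass to a limit to obtain a high-voltage solution. In [6], this also shows that a voltage-maximizing relaxation is tight on a class of radial networks.

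What we add is that one truncated step of this iteration preserves the optimal set of SOCP, and that this fact gives exactness directly. For a survey of exactness conditions, see [8]. For a recent approach to radial AC networks through multipliers, see [9].

## IV. SUFFICIENT CONDITIONS FOR EXACT RELAXATION

The theorems of this section and the next are numbered as in [3].

**Theorem 1:** Suppose that

- no bus $i\in\mathcal N^+$ has a voltage upper bound, i.e., $\overline V_i=\infty$;
- the cost $f_0$ is strictly increasing.

Then SOCP is exact. The same holds if (2b) is replaced by $(p_1,\dots,p_n)\in\mathcal P$ for an arbitrary set $\mathcal P\subseteq\mathbb R^n$.

**Theorem 2:** Suppose that

- $\overline V_1=\dots=\overline V_n\ge V_0^{\rm ref}$;
- each $\mathcal P_i$, $i\in\mathcal N^+$, is an interval $[\underline p_i,\overline p_i]$ with $\underline p_i\le0$;
- every cost $f_i$, $i\in\mathcal N$, is strictly increasing.

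Then SOCP is exact.

Theorem 2 is stated in [3] with $\underline p_i<0$. The value $\underline p_i=0$, which describes a generator that can be switched off, is also allowed in [4].

Theorems 1 and 2 are proved together in Appendix A. We raise every $W_{ij}$ to $\sqrt{v_iv_j}$. Each bus then raises its voltage until its injection is restored or its upper bound is reached. Three features make the argument short.

1. Voltages only rise, so (2e) holds automatically and no step size has to be chosen.
2. A single minimum decides between raising a voltage and lowering an injection, so lines need not be classified by which bounds bind.
3. The swing bus needs no construction of its own. It is simply a bus whose voltage is already at its upper bound.

Theorem 1 also covers upper bounds that are finite but do not bind.

**Corollary 1:** Let $f_0$ be strictly increasing. If an optimal solution of SOCP has $v_i<\overline V_i^2$ for all $i\in\mathcal N^+$, then all its lines are tight.

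The corollary is proved in Appendix B.

**Theorem 3:** Suppose that the costs $f_i$ and the sets $\mathcal P_i$ (or $\mathcal P$) are convex, and that SOCP is exact. Then SOCP cannot have two distinct optimal solutions.

Theorem 3 is proved in Appendix C by a variant of the midpoint argument in [3].

## V. MODIFIED OPF PROBLEM

The modified problem of [3] enforces the voltage upper bounds through affine constraints on the injections. Define $\hat v=\hat v(p)$ by

$$\hat v_0=[V_0^{\rm ref}]^2,\qquad \sum_{j:j\sim i}(\hat v_i-\hat v_j)\,y_{ij}=2p_i,\quad i\in\mathcal N^+. \tag{4}$$

This is system (10) of [3] with the loss terms set to zero and the line flows eliminated.

**Lemma 1:** System (4) has a unique solution, which is affine in $(p_1,\dots,p_n)$. Every $(p,v,W)$ with $v>0$ that satisfies (2a), (2c), and (2e) has $v\le\hat v(p)$.

The lemma is proved in Appendix D. It is not needed for exactness.

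Let **SOCP-m** be SOCP with each constraint $v_i\le\overline V_i^2$ replaced by $\hat v_i(p)\le\overline V_i^2$. By Lemma 1, its feasible points respect the original upper bounds. The new constraints involve only $(p_1,\dots,p_n)$, so they can be absorbed into the set $\mathcal P$ of Theorem 1. This gives the following.

**Theorem 4:** A strictly increasing $f_0$ suffices for SOCP-m to be exact.

## VI. EXTENSIONS

### A. Allow Nonuniform Voltage Upper Bounds

Put $\overline V_0:=V_0^{\rm ref}$, and add a constraint $p_0\in\mathcal P_0$ to (2b). The choice $\mathcal P_0=\mathbb R$ gives back the original problem.

**Theorem 5:** Suppose that at every bus $i\in\mathcal N$ with $\overline V_i<\infty$, including bus $0$,

- $f_i$ is strictly increasing;
- $\mathcal P_i=[\underline p_i,\overline p_i]$, where

$$\underline p_i\le\overline V_i\sum_{j:j\sim i}(\overline V_i-\overline V_j)\,y_{ij}. \tag{5}$$

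Then SOCP is exact.

The right side of (5) is the injection of bus $i$ when all voltages are at their upper bounds. It is $-\infty$ if a neighbor of $i$ has no upper bound. Theorem 5 contains Theorem 1 with constraints (2b), Theorem 2, and the case of no injection lower bounds [2]. It is proved in Appendix E.

### B. Remove the Swing Bus

In a stand-alone network, (2c) is dropped, and (2b) and (2d) are imposed at every bus, with $\underline V_0>0$.

**Corollary 2:** In a stand-alone network, suppose that all buses share one voltage upper bound, every $\mathcal P_i$ is an interval $[\underline p_i,\overline p_i]$ with $\underline p_i\le0$, and every $f_i$ is strictly increasing. Then the relaxation is exact.

This is [4, Theorem 2], without its additional assumption of positive total loss. It is proved in Appendix F.

## VII. CONCLUSION

We have derived both exactness theorems of Gan and Low from one map that preserves the optimal set of SOCP. Uniformity of the voltage upper bounds enters in a single inequality, and replacing that inequality gives condition (5) for nonuniform bounds. Limits on line currents, which [3] also excludes from its exactness theorems, are not treated here.

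## APPENDIX

### A. Proof of Theorems 1 and 2

Put $Y_i:=\sum_{j:j\sim i}y_{ij}>0$ and $\overline V_0:=V_0^{\rm ref}$. For a feasible point $x=(p,v,W)$, define the *slack* at bus $i$ by

$$s_i(x):=\sum_{j:j\sim i}\big(\sqrt{v_iv_j}-W_{ij}\big)\,y_{ij}.$$

Each term is nonnegative, so $s_i(x)=0$ exactly when all lines at $i$ are tight. Define $x'=(p',v',W')$ by

$$W'_{ij}:=\sqrt{v_iv_j},\qquad v'_i:=\min\Big\{v_i+\frac{s_i(x)}{Y_i},\ \overline V_i^2\Big\},\qquad p'_i:=\sum_{j:j\sim i}(v'_i-W'_{ij})\,y_{ij}.$$

Then $v_i\le v_i'\le\overline V_i^2$ for all $i$, and $v'_0=v_0$. Hence $x'$ satisfies (2a) and (2c)–(2e). Subtracting the definition of $p_i'$ from (2a) gives

$$p_i-p'_i=s_i(x)-Y_i\,(v'_i-v_i)\ \ge\ 0, \tag{6}$$

and the inequality can be strict only if $v'_i=\overline V_i^2$.

*Step 1: If $x$ is optimal, then $x'$ is optimal and $p'=p$.*

Suppose $p'_i<p_i$ for some $i\in\mathcal N^+$, so that $v'_i=\overline V_i^2$. In Theorem 1 this is impossible, so $(p_1,\dots,p_n)$ is unchanged. In Theorem 2, $\overline V_i^2$ bounds every $v_k$ and hence every $W'_{ij}$, so

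$$p'_i=\sum_{j:j\sim i}(\overline V_i^2-W'_{ij})\,y_{ij}\ \ge\ 0\ \ge\ \underline p_i \tag{7}$$

and $p_i'\in\mathcal P_i$. Thus $x'$ is feasible in both cases. Also $p'\le p$, and $f_i$ is strictly increasing at every bus $i\in\mathcal N$ where $p'_i<p_i$. Optimality of $x$ therefore forces $p'=p$, and $x'$ is optimal.

*Step 2: Every optimal solution has zero slack at every bus.*

By Step 1 and (6), every optimal $x$ satisfies

$$s_i(x)=Y_i\,(v'_i-v_i),\qquad i\in\mathcal N. \tag{8}$$

Let $\mathcal A$ be the set of buses whose slack is zero at *every* optimal solution. Since $v'_0=v_0$, (8) gives $0\in\mathcal A$.

Let $i\in\mathcal A$ and $j\sim i$, and let $x$ be optimal. Then $x'$ is optimal, so $s_i(x')=0$ and

$$\sqrt{v'_iv'_j}=W'_{ij}=\sqrt{v_iv_j}.$$

As $v'\ge v>0$, this forces $v'_j=v_j$, and (8) gives $s_j(x)=0$. Hence $j\in\mathcal A$. The network is connected, so $\mathcal A=\mathcal N$ and SOCP is exact. ∎

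### B. Proof of Corollary 1

Let $x$ be the given solution. Consider the instance of SOCP with no voltage upper bounds in which $p_1,\dots,p_n$ are fixed at their values in $x$. Its feasible set is convex. If it contained a point $\tilde x$ with $\tilde p_0<p_0$, then for small $t>0$ the point $x+t(\tilde x-x)$ would be feasible for the original problem and cheaper than $x$. So $x$ is optimal for this instance, and Theorem 1 applies. ∎

### C. Proof of Theorem 3

Let $x$ and $\tilde x$ be optimal. Their midpoint is optimal by convexity, so all lines are tight at all three points. If $v_i=\tilde v_i$ and $j\sim i$, then (3) at the midpoint, divided by $\sqrt{v_i}$, reads

$$\frac{\sqrt{v_j}+\sqrt{\tilde v_j}}{2}=\sqrt{\frac{v_j+\tilde v_j}{2}}.$$

Strict concavity of the square root gives $v_j=\tilde v_j$. Since $v_0=\tilde v_0$ and the network is connected, $v=\tilde v$. Then (3) gives $W=\tilde W$, and (2a) gives $p=\tilde p$. ∎

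### D. Proof of Lemma 1

The argument is the discrete maximum principle, used in the same way in [6, Lemma A.2]. Suppose $u_0=0$ and $\sum_{j:j\sim i}(u_i-u_j)y_{ij}\le0$ for $i\in\mathcal N^+$. If $u$ attains its maximum at some $i\in\mathcal N^+$, then all terms of the sum are nonnegative and hence zero. So the neighbors of $i$ also attain the maximum. By connectivity, bus $0$ attains it, and $u\le0$.

Applying this to $u$ and $-u$ shows that the homogeneous form of (4) has only the zero solution. The square system (4) therefore has a unique solution, affine in $(p_1,\dots,p_n)$.

Now take $u=v-\hat v(p)$, so that $u_0=0$. For $i\in\mathcal N^+$, (2a) and (4) give

$$\sum_{j:j\sim i}(u_i-u_j)\,y_{ij}=\sum_{j:j\sim i}(2W_{ij}-v_i-v_j)\,y_{ij}\le0,$$

because $2W_{ij}\le2\sqrt{v_iv_j}\le v_i+v_j$. Hence $v\le\hat v(p)$. ∎

### E. Proof of Theorem 5

Follow Appendix A. If $p'_i<p_i$ at a bus $i\in\mathcal N$, then $v'_i=\overline V_i^2<\infty$, so $f_i$ is strictly increasing. Since $W'_{ij}\le\overline V_i\overline V_j$, inequality (7) can be replaced by

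$$p'_i\ \ge\ \overline V_i\sum_{j:j\sim i}(\overline V_i-\overline V_j)\,y_{ij}\ \ge\ \underline p_i .$$

Thus $p'_i\in\mathcal P_i$, and the rest of the proof is unchanged. ∎

### F. Proof of Corollary 2

Let $x$ be optimal, and label the buses so that $v_0=\max_i v_i$. Fix the voltage of bus $0$ at $\sqrt{v_0}$, and lower every voltage upper bound to this value. The feasible set shrinks and still contains $x$, so $x$ remains optimal. The new problem satisfies the hypotheses of Theorem 5, with the right side of (5) equal to zero. Hence all lines are tight at $x$. ∎

## REFERENCES

[1] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Trans. Power Syst.*, vol. 27, no. 1, pp. 92–107, 2012.

[2] J. Lavaei, A. Rantzer, and S. H. Low, "Power flow optimization using positive quadratic programming," in *Proc. IFAC World Congr.*, 2011.

[3] L. Gan and S. H. Low, "Optimal power flow in direct current networks," *IEEE Trans. Power Syst.*, vol. 29, no. 6, pp. 2892–2904, 2014.

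[4] J. Li, F. Liu, Z. Wang, S. H. Low, and S. Mei, "Optimal power flow in stand-alone DC microgrids," arXiv:1708.05140, 2017.

[5] S. Kim and M. Kojima, "Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations," *Comput. Optim. Appl.*, vol. 26, no. 2, pp. 143–154, 2003.

[6] K. Dvijotham, E. Mallada, and J. W. Simpson-Porco, "High-voltage solution in radial power networks: Existence, properties and equivalent algorithms," arXiv:1706.05290, 2017.

[7] S. Taheri and V. Kekatos, "Power flow solvers for direct current networks," arXiv:1807.03936, 2018.

[8] S. H. Low, "Convex relaxation of optimal power flow—Part II: Exactness," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 2, pp. 177–189, 2014.

[9] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.
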